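\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KKK}{\boldsymbol{\mathcal K}}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\ii}{\mathrm i}
\newcommand{\AAA}{\boldsymbol A}
\newcommand{\BB}{\boldsymbol B}
\newcommand{\UU}{\boldsymbol U}
\newcommand{\DD}{\boldsymbol D}
\newcommand{\xx}{\boldsymbol x}
\newcommand{\yy}{\boldsymbol y}
\newcommand{\zz}{\boldsymbol z}
\newcommand{\pp}{\boldsymbol p}
\newcommand{\qq}{\boldsymbol q}
\newcommand{\rr}{\boldsymbol r}
\newcommand{\uu}{\boldsymbol u}
\newcommand{\vv}{\boldsymbol v}
\newcommand{\ww}{\boldsymbol w}
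\newcommand{\aaa}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\cc}{\boldsymbol c}
\newcommand{\dd}{\boldsymbol d}
\newcommand{\ee}{\boldsymbol e}
\newcommand{\tp}{\widetilde{\pp}}
\newcommand{\tx}{\widetilde{\xx}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\infconv}{\mathbin{\square}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
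\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\begin{document}
\title{\sffamily Forward-backward-forward splitting\\ with random primal and dual stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the forward-backward-forward algorithm in real separable Hilbert spaces when its primal and dual stepsizes are redrawn at each iteration from a fixed law. Let $(\tau,\sigma)$ have this law, with values in a compact subset of $\RPP^2$ and unit means, and set $\kappa=\E[\tau^2+\sigma^2]/\E[\tau\sigma]$. We prove that a sufficiently small multiple of these stepsizes yields almost sure weak convergence on all convex-concave saddle problems if and only if $\kappa<4$, and on all monotone inclusions if and only if $\kappa=2$, that is, $\tau=\sigma$. Consequences for composite minimization problems and composite inclusions are derived.
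\end{abstract}

\noindent{\bf Keywords:} monotone inclusion, saddle function, forward-backward-forward algorithm, random metric, primal-dual algorithm, almost sure convergence, moment Lyapunov exponent

\medskip
\noindent{\bf Mathematics Subject Classifications (2020):} 47H05, 49M29, 90C25, 90C15, 37H15

\section{Introduction}

Tseng's forward-backward-forward algorithm \cite{Tseng} computes a zero of $\AAA+\BB$, where $\AAA$ is maximally monotone and $\BB$ is monotone and $\beta$-Lipschitzian. When it is run in the direct sum of a primal space and a dual space, it solves composite monotone inclusions and composite minimization problems together with their duals \cite{BAC,CP12}. V\~u gave a variable metric version in \cite{Vu13}, and showed in \cite{Vu16} that it converges weakly almost surely when the operators are evaluated with random errors. In \cite{Vu16} the metrics $(\UU_n)_{n\in\NN}$ themselves are deterministic, and they obey the condition of \cite{CV13,CV14},
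\begin{equation}\label{e:classical}
\sup_{n\in\NN}\|\UU_n\|<+\infty,\qquad (1+\eta_n)\UU_{n+1}\succcurlyeq\UU_n\succcurlyeq\alpha\Id,\qquad \alpha>0,\quad \eta_n\geq0,\quad \sum_{n\in\NN}\eta_n<+\infty.
\end{equation}

The simplest metric on a primal-dual space is a pair of stepsizes, $\UU_n=\diag(\tau_n,\sigma_n)$. Condition \eqref{e:classical} forces the ratio $\tau_n/\sigma_n$ to converge. So does the closest result on random primal and dual stepsizes that we know, \cite[Theorem~2.1]{CDEST}, which concerns the stochastic primal-dual hybrid gradient method. Recent work on learned metrics still relies on \eqref{e:classical} \cite{SO}.

We ask what happens when the randomness lies in the metric and does not fade: \emph{from which laws may the pair $(\tau_n,\sigma_n)$ be drawn afresh at each iteration?} Let the stepsizes be $(\gamma\tau_n,\gamma\sigma_n)$, where the pairs $(\tau_n,\sigma_n)$ are independent copies of $(\tau,\sigma)$ and $\E[\tau]=\E[\sigma]=1$. The answer depends on the single number
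\begin{equation}\label{e:kappa}
\kappa=\frac{\E[\tau^2]+\E[\sigma^2]}{\E[\tau\sigma]}\in\left[2,+\infty\right[.
\end{equation}
If $\kappa<4$ and $\gamma\beta$ is small enough, the algorithm converges on every convex-concave saddle problem that has a solution. If $\kappa\geq4$, it diverges on some such problem, however small $\gamma\beta$ is. For general monotone inclusions, divergence occurs in $\RR^4$ as soon as $\kappa>2$. Thus the inclusions and the minimization problems of \cite[Section~4]{Vu16}, which are handled there by one argument, behave differently under a random metric. To our knowledge, the question has not been considered before.

Section~\ref{s:2} collects notation and auxiliary results. Section~\ref{s:3} contains the convergence theorem and the two counterexamples. Section~\ref{s:4} treats composite problems.

\section{Notation, background and preliminary results}\label{s:2}

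We follow \cite{BC} for convex analysis and monotone operators. The spaces $\HH$ and $\GG$ are real separable Hilbert spaces, and $\KKK=\HH\oplus\GG$. The components of $\xx\in\KKK$ are written $(\xx^1,\xx^2)$, and $\diag(\tau,\sigma)$ is the operator $\xx\mapsto(\tau\xx^1,\sigma\xx^2)$. All scalar products and norms are denoted by $\scal{\cdot}{\cdot}$ and $\|\cdot\|$. We write $J_A=(\Id+A)^{-1}$, $\iota_V$ for the indicator function of a set $V$, and $\Gamma_0(\HH)$ for the proper lower semicontinuous convex functions on $\HH$. Random variables are defined on a probability space $(\Omega,\FF,\PP)$ with a filtration $(\FF_n)_{n\in\NN}$. The constants implied by $O(\cdot)$ are deterministic and independent of $n$ and of the small parameter under consideration.

Let $\beta\in\RPP$. We call $(\AAA,\BB)$ a \emph{$\beta$-monotone pair} if
\begin{itemize}
\item $\AAA\colon\xx\mapsto A_1\xx^1\times A_2\xx^2$, where $A_1\colon\HH\to2^{\HH}$ and $A_2\colon\GG\to2^{\GG}$ are maximally monotone;
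\item $\BB\colon\KKK\to\KKK$ is monotone and $\beta$-Lipschitzian, and $\zer(\AAA+\BB)\neq\varnothing$.
\end{itemize}
The operator $\AAA+\BB$ is then maximally monotone. We call $(\AAA,\BB)$ a \emph{$\beta$-saddle pair} if, in addition,
\begin{equation}
A_1=\partial F,\qquad A_2=\partial G,\qquad \BB=(\nabla_1\Phi,-\nabla_2\Phi),
\end{equation}
where $F\in\Gamma_0(\HH)$, $G\in\Gamma_0(\GG)$, and $\Phi\colon\KKK\to\RR$ is Fr\'echet differentiable, convex in its first variable and concave in its second. In this case we set $\LL(\xx)=F(\xx^1)+\Phi(\xx)-G(\xx^2)$ on $\operatorname{dom}F\times\operatorname{dom}G$. The zeros of $\AAA+\BB$ are the saddle points of $\LL$.

\begin{lemma}[{\cite[Theorem~1]{RS}}]\label{l:RS}
For every $n\in\NN$, let $V_n$, $t_n$, $\zeta_n$ and $\varrho_n$ be non-negative $\FF_n$-measurable random variables. Suppose that, $\PP$-a.s., $\sum_{n}(t_n+\zeta_n)<+\infty$ and
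\[
(\forall n\in\NN)\quad\E[V_{n+1}|\FF_n]\leq(1+t_n)V_n+\zeta_n-\varrho_n.
\]
Then, $\PP$-a.s., $(V_n)_{n\in\NN}$ converges and $\sum_n\varrho_n<+\infty$.
\end{lemma}

The next lemma is the constant metric case of \cite[Theorem~2.5]{CDEST}. Its argument goes back to \cite[Proposition~2.3]{CP15}; see also \cite[Proposition~2.4]{Vu16}.

\begin{lemma}\label{l:opial}
Let $Z$ be a non-empty closed subset of $\KKK$ and let $(\xx_n)_{n\in\NN}$ be random vectors in $\KKK$. Suppose that $(\|\xx_n-\zz\|)_{n\in\NN}$ converges $\PP$-a.s.\ for each $\zz\in Z$, and that, $\PP$-a.s., all weak sequential cluster points of $(\xx_n)_{n\in\NN}$ lie in $Z$. Then $(\xx_n)_{n\in\NN}$ converges weakly $\PP$-a.s.\ to a $Z$-valued random vector.
\end{lemma}

\begin{lemma}\label{l:saddle}
Let $(\AAA,\BB)$ be a $\beta$-saddle pair, let $(\pp,\uu)$ and $(\qq,\vv)$ be in $\gra(\AAA+\BB)$, let $\zz\in\zer(\AAA+\BB)$, and let $\UU=\diag(\tau,\sigma)$ with $\tau,\sigma\in\RPP$. Then the following hold.
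\begin{enumerate}
\item\label{l:s1} $|\LL(\pp)-\LL(\qq)|\leq(\|\uu\|^2+\|\vv\|^2)^{1/2}\,\|\pp-\qq\|$.
\item\label{l:s2} $\big|\LL(\pp)-\LL(\qq)-\scal{\vv^1}{\pp^1-\qq^1}+\scal{\vv^2}{\pp^2-\qq^2}\big|\leq\|\uu-\vv\|\,\|\pp-\qq\|$.
\item\label{l:s3} $\scal{\UU\uu}{\pp-\zz}\geq(\tau-\sigma)\big(\LL(\pp)-\LL(\zz)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\uu^1$ is a subgradient of $\LL(\cdot,\pp^2)$ at $\pp^1$, and $\vv^2$ is a subgradient of $-\LL(\qq^1,\cdot)$ at $\qq^2$. Adding and subtracting $\LL(\qq^1,\pp^2)$, we obtain the upper bound in
\begin{equation}\label{e:two}
\scal{\vv^1}{\pp^1-\qq^1}-\scal{\uu^2}{\pp^2-\qq^2}\leq\LL(\pp)-\LL(\qq)\leq\scal{\uu^1}{\pp^1-\qq^1}-\scal{\vv^2}{\pp^2-\qq^2}.
\end{equation}
The lower bound follows by exchanging the two points. Items \ref{l:s1} and \ref{l:s2} follow from \eqref{e:two} and the Cauchy--Schwarz inequality. For $(\qq,\vv)=(\zz,0)$, \eqref{e:two} reads $\scal{\uu^1}{\pp^1-\zz^1}\geq\LL(\pp)-\LL(\zz)$ and $\scal{\uu^2}{\pp^2-\zz^2}\geq\LL(\zz)-\LL(\pp)$, which gives \ref{l:s3}.
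\end{proof}

We also need a discrete form of stochastic averaging. The method is classical \cite{Khas,APW}, and we prove the statement that we use.

\begin{proposition}\label{p:avg}
Let $\omega\in\RR^d$, let $\Lambda\in\RR$, and let $Q$ be a real trigonometric polynomial on $\RR^d$ all of whose frequencies $j\in\mathbb Z^d$ satisfy $\scal{j}{\omega}\neq0$. For every small $\varepsilon>0$, let $(R_n,\phi_n)_{n\in\NN}$ be an adapted process in $\RPP\times\RR^d$ such that $R_0=1$ and
\begin{alignat*}{2}
R_{n+1}/R_n&=1+O(\varepsilon),&\qquad\E[R_{n+1}/R_n|\FF_n]&=1+\varepsilon^2\big(\Lambda+Q(\phi_n)\big)+O(\varepsilon^3),\\
\phi_{n+1}-\phi_n&=O(\varepsilon),&\E[\phi_{n+1}-\phi_n|\FF_n]&=\varepsilon\omega+O(\varepsilon^2).
\end{alignat*}
Then, for $\varepsilon$ small enough and every $n\in\NN$, $\E[R_n]=\exp\big(n\varepsilon^2\Lambda+O(\varepsilon+n\varepsilon^3)\big)$.
\end{proposition}

\begin{proof}
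By the assumption on the frequencies, there is a real trigonometric polynomial $\Gamma$ such that $\scal{\omega}{\nabla\Gamma}=-Q$. Set $S_n=R_n(1+\varepsilon\Gamma(\phi_n))$, which is positive for small $\varepsilon$. Taylor's formula yields
\[
\frac{S_{n+1}}{R_n}=\frac{R_{n+1}}{R_n}\big(1+\varepsilon\Gamma(\phi_n)\big)+\varepsilon\scal{\nabla\Gamma(\phi_n)}{\phi_{n+1}-\phi_n}+O(\varepsilon^3).
\]
The conditional expectation of the right-hand side is $1+\varepsilon\Gamma(\phi_n)+\varepsilon^2\Lambda+O(\varepsilon^3)$. Hence $\E[S_{n+1}|\FF_n]=(1+\varepsilon^2\Lambda+O(\varepsilon^3))S_n$. It remains to take expectations, iterate, and use $S_n=(1+O(\varepsilon))R_n$.
\end{proof}

\section{A forward-backward-forward algorithm with a random metric}\label{s:3}

Let $(\AAA,\BB)$ be a $\beta$-monotone pair and let $\gamma\in\RPP$. Let $\xx_0$ be an $\FF_0$-measurable random vector in $\KKK$. For every $n\in\NN$, let $\tau_n,\sigma_n\in\RPP$ and $\aaa_n,\bb_n,\cc_n\in\KKK$ be $\FF_{n+1}$-measurable, and suppose that
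\begin{equation}\label{e:err}
\sum_{n\in\NN}\big(\|\aaa_n\|+\|\bb_n\|+\|\cc_n\|\big)<+\infty\quad\PP\text{-a.s.}
\end{equation}
We consider the iteration of \cite[Theorem~3.1]{Vu16} with $\UU_n=\diag(\tau_n,\sigma_n)$, namely
\begin{equation}\label{e:alg}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
\yy_n=\xx_n-\gamma\UU_n(\BB\xx_n+\aaa_n)\\
\pp_n=J_{\gamma\UU_n\AAA}\,\yy_n+\bb_n\\
\qq_n=\pp_n-\gamma\UU_n(\BB\pp_n+\cc_n)\\
\xx_{n+1}=\xx_n-\yy_n+\qq_n.
\end{array}
\right.
\end{equation}
The iteration is called \emph{exact} if all the errors vanish.

\begin{assumption}\label{a:iid}
There are constants $0<\alpha\leq1\leq\mu$ and a random pair $(\tau,\sigma)$ in $[\alpha,\mu]^2$ with $\E[\tau]=\E[\sigma]=1$ such that, for every $n\in\NN$, $(\tau_n,\sigma_n)$ is independent of $\FF_n$ and distributed as $(\tau,\sigma)$. We set $\nu=\E[\tau\sigma]$ and define $\kappa$ by \eqref{e:kappa}, so that
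\begin{equation}\label{e:var}
\E[(\tau-\sigma)^2]=\nu(\kappa-2).
\end{equation}
\end{assumption}

Unit means are only a normalization. For other means, set $\DD=\diag(\E[\tau]^{1/2},\E[\sigma]^{1/2})$. Then $(\DD^{-1}\xx_n)_{n\in\NN}$ obeys \eqref{e:alg} for the pair $(\DD\AAA\DD,\DD\BB\DD)$, the stepsizes $(\tau_n/\E[\tau],\sigma_n/\E[\sigma])$ and rescaled errors. Likewise, after replacing $(\AAA,\BB,\beta,\aaa_n,\cc_n)$ by $\gamma$ times these objects, \emph{we take $\gamma=1$ in all the proofs of this section.}

\begin{theorem}\label{t:1}
For all $0<\alpha\leq1\leq\mu$ there exists $\chi(\alpha,\mu)\in\RPP$ with the following property. Let $(\AAA,\BB)$ be a $\beta$-saddle pair, let $(\xx_n)_{n\in\NN}$ be generated by \eqref{e:alg}, and set $\tp_n=J_{\gamma\UU_n\AAA}(\xx_n-\gamma\UU_n\BB\xx_n)$. Suppose that one of the following is satisfied.
\begin{itemize}
\item[\rm(a)] Assumption~\ref{a:iid} holds, $\kappa<4$, and $\gamma\beta\leq\chi(\alpha,\mu)(4-\kappa)^2$.
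\item[\rm(b)] There exists $\eta\geq0$ such that $(1+\eta)^2\gamma^2\beta^2+25\eta^2<1$ and, for every $n\in\NN$, $\tau_n$ and $\sigma_n$ lie in $[1-\eta,1+\eta]$ and $\E[\tau_n-\sigma_n|\FF_n]=0$.
\end{itemize}
Then there is a $\zer(\AAA+\BB)$-valued random vector $\overline{\xx}$ such that, $\PP$-a.s.,
\begin{enumerate}
\item\label{t:1i} $\sum_{n\in\NN}\|\xx_n-\tp_n\|^2<+\infty$;
\item\label{t:1ii} $\xx_n\weakly\overline{\xx}$ and $\tp_n\weakly\overline{\xx}$;
\item\label{t:1iii} $\xx_n\to\overline{\xx}$ if $\AAA+\BB$ is demiregular at $\overline{\xx}$ in the sense of \cite[Definition~2.3]{ABC}.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (b), set $\alpha=1-\eta$ and $\mu=1+\eta$, so that $\beta\mu<1$. In case (a), we require $\chi\leq1/(8\mu)$, so that $\beta\mu\leq1/2$. For every $n\in\NN$, set
\begin{equation}\label{e:defs}
\begin{cases}
\ee_n=\UU_n(\BB\tp_n-\BB\xx_n)\\
\uu_n=\UU_n^{-1}(\xx_n-\tp_n+\ee_n)\\
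\xi_n=\tau_n-\sigma_n
\end{cases}
\quad\text{and}\quad
\begin{cases}
\tx_{n+1}=\tp_n-\ee_n=\xx_n-\UU_n\uu_n\\
\dd_n=\xx_{n+1}-\tx_{n+1}.
\end{cases}
\end{equation}
Then
\begin{equation}\label{e:graph}
\uu_n\in(\AAA+\BB)\tp_n,\qquad\|\ee_n\|\leq\beta\mu\|\xx_n-\tp_n\|,\qquad\|\uu_n\|\leq2\alpha^{-1}\|\xx_n-\tp_n\|.
\end{equation}
The operator $J_{\UU_n\AAA}=J_{\tau_nA_1}\times J_{\sigma_nA_2}$ is nonexpansive, and hence $\|\dd_n\|\leq3\mu\|\aaa_n\|+2\|\bb_n\|+\mu\|\cc_n\|$. Fix $\zz\in\zer(\AAA+\BB)$. We shall prove that
\begin{equation}\label{e:goal}
(\|\xx_n-\zz\|)_{n\in\NN}\ \text{converges and}\ \sum_{n\in\NN}\|\xx_n-\tp_n\|^2<+\infty\quad\PP\text{-a.s.}
\end{equation}
This suffices. Indeed, it contains \ref{t:1i}, and it gives $\uu_n\to0$ by \eqref{e:graph}. Since $\gra(\AAA+\BB)$ is sequentially weakly-strongly closed, the weak sequential cluster points of $(\xx_n)_{n\in\NN}$ are $\PP$-a.s.\ zeros of $\AAA+\BB$, and Lemma~\ref{l:opial} yields \ref{t:1ii}. Under demiregularity, $\tp_n\weakly\overline{\xx}$ and $\uu_n\to0$ imply $\tp_n\to\overline{\xx}$, whence \ref{t:1iii}.

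To prove \eqref{e:goal}, we may assume that $\|\xx_0\|$ and $\sum_n\|\dd_n\|$ are bounded by a constant $R$. To see this, multiply $\xx_0$ by the indicator of $\{\|\xx_0\|\leq M\}$, and $(\aaa_n,\bb_n,\cc_n)$ by the indicator of $\{\sum_{j\leq n}(\|\aaa_j\|+\|\bb_j\|+\|\cc_j\|)\leq M\}$. This preserves the measurability assumptions, and it leaves the iterates unchanged on an event whose probability tends to $1$ as $M\to+\infty$. After this reduction, each random variable below is bounded for fixed $n$.

Expanding the squares around $\tp_n$, we get
\[
\|\tx_{n+1}-\zz\|^2=\|\xx_n-\zz\|^2-2\scal{\UU_n\uu_n}{\tp_n-\zz}-\|\xx_n-\tp_n\|^2+\|\ee_n\|^2.
\]
Since $\zz=J_{\UU_n\AAA}(\zz-\UU_n\BB\zz)$, we have $\|\tp_n-\zz\|\leq2\|\xx_n-\zz\|$, and then $\|\tx_{n+1}-\zz\|\leq5\|\xx_n-\zz\|$. Set
\[
\psi_n=\LL(\tp_n)-\LL(\zz),\qquad\varepsilon_n=5\|\dd_n\|+\|\dd_n\|^2,\qquad t_n=\E[\varepsilon_n|\FF_n].
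\]
Then $\E[\sum_nt_n]<+\infty$, and Lemma~\ref{l:saddle}\ref{l:s3} yields
\begin{equation}\label{e:basic}
\|\xx_{n+1}-\zz\|^2\leq\|\xx_n-\zz\|^2-2\xi_n\psi_n-\|\xx_n-\tp_n\|^2+\|\ee_n\|^2+\varepsilon_n\big(1+\|\xx_n-\zz\|^2\big).
\end{equation}
The term $\xi_n\psi_n$ is not conditionally centered, because $\psi_n$ depends on $(\tau_n,\sigma_n)$. In each case we compare $\psi_n$ with an $\FF_n$-measurable quantity.

\medskip
(a): The letter $C$ stands for constants which depend only on $(\alpha,\mu)$. Since $\beta\mu\leq1/2$, it follows from \eqref{e:defs} and \eqref{e:graph} that
\begin{equation}\label{e:esmall}
\|\xx_n-\tp_n\|\leq2\mu\|\uu_n\|\quad\text{and}\quad\|\ee_n\|\leq2\beta\mu^2\|\uu_n\|.
\end{equation}
Let $n\geq1$, and set
\[
\Delta_n=\|\uu_n-\uu_{n-1}\|\quad\text{and}\quad s_n=\big(\|\uu_n\|^2+\|\uu_{n-1}\|^2+\beta^{-2}\|\dd_{n-1}\|^2\big)^{1/2}.
\]
With $\rr_n=\ee_n-\ee_{n-1}+\dd_{n-1}$, we have
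\begin{equation}\label{e:dp}
\tp_n-\tp_{n-1}=-\UU_n\uu_n+\rr_n,\qquad\|\rr_n\|\leq C\beta s_n,\qquad\|\tp_n-\tp_{n-1}\|\leq Cs_n.
\end{equation}

We first show that the residual is nearly decreasing, whatever the stepsizes are. Since $\uu_j-\BB\tp_j\in\AAA\tp_j$ for $j\in\{n-1,n\}$, the monotonicity of $A_1$ gives
\[
\scal{\uu_n^1-\uu_{n-1}^1}{\tp_n^1-\tp_{n-1}^1}\geq-\beta\|\tp_n-\tp_{n-1}\|^2.
\]
By \eqref{e:dp}, this implies $\tau_n\scal{\uu_n^1-\uu_{n-1}^1}{\uu_n^1}\leq C\beta s_n^2$. In the same way, $\sigma_n\scal{\uu_n^2-\uu_{n-1}^2}{\uu_n^2}\leq C\beta s_n^2$. We divide these inequalities by $\tau_n$ and $\sigma_n$ respectively and add them, to obtain
\begin{equation}\label{e:res}
\|\uu_n\|^2-\|\uu_{n-1}\|^2+\Delta_n^2\leq C\beta s_n^2.
\end{equation}
If $\chi$ is so small that $C\beta\leq1/2$ in \eqref{e:res}, then
\begin{equation}\label{e:sn}
s_n^2\leq4\|\uu_{n-1}\|^2+2\beta^{-2}\|\dd_{n-1}\|^2.
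\end{equation}

Next, \eqref{e:dp} gives $\|\tp_n-\tp_{n-1}+\UU_n\uu_{n-1}\|\leq C(\Delta_n+\beta s_n)$. Therefore, by Lemma~\ref{l:saddle}\ref{l:s2},
\begin{equation}\label{e:dpsi}
\Big|\psi_n-\psi_{n-1}+\tau_n\|\uu_{n-1}^1\|^2-\sigma_n\|\uu_{n-1}^2\|^2\Big|\leq C\big(\Delta_ns_n+\beta s_n^2\big).
\end{equation}
Moreover, by \eqref{e:defs} and \eqref{e:esmall},
\begin{align}
-\|\xx_n-\tp_n\|^2+\|\ee_n\|^2&=-\|\UU_n\uu_n\|^2+2\scal{\UU_n\uu_n}{\ee_n}\notag\\
&\leq-\tau_n^2\|\uu_{n-1}^1\|^2-\sigma_n^2\|\uu_{n-1}^2\|^2+C\big(\Delta_ns_n+\beta s_n^2\big).\label{e:diss}
\end{align}
Now set $k=(\E[\tau^2]-\E[\sigma^2])/4$ and define the $\FF_n$-measurable random variable
\begin{equation}\label{e:V}
V_n=\|\xx_n-\zz\|^2+2k\psi_{n-1}+\beta^{-1/2}\|\uu_{n-1}\|^2+R^2.
\end{equation}
By Lemma~\ref{l:saddle}\ref{l:s1} and \eqref{e:esmall},
\begin{equation}\label{e:psi}
|\psi_{n-1}|\leq\|\uu_{n-1}\|\,\|\tp_{n-1}-\zz\|\leq\|\uu_{n-1}\|\big(\|\xx_n-\zz\|+R+\mu\|\uu_{n-1}\|\big).
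\end{equation}
Hence $2|k\psi_{n-1}|\leq\frac12\|\xx_n-\zz\|^2+R^2+C\|\uu_{n-1}\|^2$ and, if $\chi$ is small enough,
\begin{equation}\label{e:Vpos}
V_n\geq\tfrac12\|\xx_n-\zz\|^2.
\end{equation}
To estimate $V_{n+1}-V_n$, we use \eqref{e:basic} and write
\[
-2\xi_n\psi_n+2k(\psi_n-\psi_{n-1})=-2\xi_n\psi_{n-1}+2(k-\xi_n)(\psi_n-\psi_{n-1}).
\]
We then insert \eqref{e:res}, \eqref{e:dpsi} and \eqref{e:diss}, and apply $C\Delta_ns_n\leq\beta^{-1/2}\Delta_n^2+C^2\beta^{1/2}s_n^2/4$. The terms in $\Delta_n^2$ cancel, and we arrive at
\begin{align}
V_{n+1}-V_n\leq{}&-2\xi_n\psi_{n-1}+\big(\tau_n^2-2\tau_n\sigma_n-2k\tau_n\big)\|\uu_{n-1}^1\|^2+\big(\sigma_n^2-2\tau_n\sigma_n+2k\sigma_n\big)\|\uu_{n-1}^2\|^2\notag\\
&+C\beta^{1/2}s_n^2+\varepsilon_n\big(1+\|\xx_n-\zz\|^2\big).\label{e:key}
\end{align}
Here $\psi_{n-1}$ and $\uu_{n-1}$ are $\FF_n$-measurable, and $\E[\xi_n|\FF_n]=0$. By the choice of $k$, the coefficients of $\|\uu_{n-1}^1\|^2$ and $\|\uu_{n-1}^2\|^2$ have the same conditional expectation $-\delta$, where
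\[
\delta=2\nu-\frac{\E[\tau^2]+\E[\sigma^2]}{2}=\frac{\nu(4-\kappa)}{2}\geq\frac{\alpha^2(4-\kappa)}{2}>0.
\]
Since $\beta^{1/2}\leq\chi^{1/2}(4-\kappa)$, a last reduction of $\chi$ ensures that $4C\beta^{1/2}\leq\delta/2$ for the constant in \eqref{e:key}. We derive from \eqref{e:sn}, \eqref{e:Vpos} and \eqref{e:key} that
\[
\E[V_{n+1}|\FF_n]\leq(1+2t_n)V_n+t_n+2C\beta^{-3/2}\|\dd_{n-1}\|^2-\frac{\delta}{2}\|\uu_{n-1}\|^2.
\]
By Lemma~\ref{l:RS}, $(V_n)_{n\geq1}$ converges and $\sum_n\|\uu_n\|^2<+\infty$ $\PP$-a.s. In turn, $(\xx_n)_{n\in\NN}$ is bounded by \eqref{e:Vpos}, and $\psi_n\to0$ by \eqref{e:psi}. Now \eqref{e:goal} follows from \eqref{e:V} and \eqref{e:esmall}.

\medskip
(b): Note that $\eta<1/5$. The quantities
\[
\overline{\pp}_n=J_{\AAA}(\xx_n-\BB\xx_n),\quad\ww_n=\xx_n-\overline{\pp}_n,\quad\overline{\uu}_n=\ww_n+\BB\overline{\pp}_n-\BB\xx_n,\quad\overline{\psi}_n=\LL(\overline{\pp}_n)-\LL(\zz)
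\]
are $\FF_n$-measurable. Since $\ww_n-\BB\xx_n\in\AAA\overline{\pp}_n$, we have $\overline{\uu}_n\in(\AAA+\BB)\overline{\pp}_n$ and
\[
\overline{\pp}_n=J_{\UU_n\AAA}\big(\xx_n-\UU_n\BB\xx_n+(\UU_n-\Id)\ww_n\big).
\]
Therefore
\begin{equation}\label{e:cmp}
\|\tp_n-\overline{\pp}_n\|\leq\eta\|\ww_n\|\quad\text{and}\quad\tfrac45\|\ww_n\|\leq\|\xx_n-\tp_n\|\leq(1+\eta)\|\ww_n\|.
\end{equation}
Furthermore, $\|\overline{\uu}_n\|\leq2\|\ww_n\|$ and $\|\uu_n\|\leq((1-\eta)^{-1}+\beta)\|\xx_n-\tp_n\|\leq\frac52\|\ww_n\|$. Thus Lemma~\ref{l:saddle}\ref{l:s1} yields $|\psi_n-\overline{\psi}_n|\leq4\eta\|\ww_n\|^2$, and hence
\[
2|\xi_n|\,|\psi_n-\overline{\psi}_n|\leq16\eta^2\|\ww_n\|^2\leq25\eta^2\|\xx_n-\tp_n\|^2.
\]
Since $\E[\xi_n\overline{\psi}_n|\FF_n]=0$, we deduce from \eqref{e:graph}, \eqref{e:basic} and \eqref{e:cmp} that
\[
\E[\|\xx_{n+1}-\zz\|^2|\FF_n]\leq(1+t_n)\|\xx_n-\zz\|^2+t_n-\tfrac{16}{25}\big(1-(1+\eta)^2\beta^2-25\eta^2\big)\|\ww_n\|^2.
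\]
Lemma~\ref{l:RS} and \eqref{e:cmp} give \eqref{e:goal}.
\end{proof}

The next result shows that $\kappa<4$ is necessary, and that the critical value belongs to the divergent side. Growth of the second moment of a single oscillator does not imply almost sure divergence. We therefore superpose many oscillators. They are all driven by the same stepsizes, but distinct frequencies make their energies asymptotically uncorrelated.

\begin{theorem}\label{t:2}
Suppose that Assumption~\ref{a:iid} holds with $\kappa\geq4$, and let $\gamma,\beta\in\RPP$. Set $\HH=\ell^2\oplus\ell^2$, $\GG=\ell^2$, $F=\iota_{\ell^2\times\{0\}}$ and $G=0$. Then there exist a linear operator $L\colon\HH\to\GG$ with $\|L\|\leq\beta$ and a deterministic $\xx_0\in\KKK$ such that, for the $\beta$-saddle pair defined by $\Phi\colon\xx\mapsto\scal{L\xx^1}{\xx^2}$, we have $\zer(\AAA+\BB)=\{0\}$ and the exact iteration \eqref{e:alg} satisfies
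\[
\sup_{n\in\NN}\|\xx_n\|=+\infty\quad\PP\text{-a.s.}
\]
\end{theorem}

\begin{proof}
\emph{Step 1: one oscillator.} Steps 1 and 2 are valid for every $\kappa$. Fix $t\in[0,1/(2\mu)]$ and let $\theta>0$ be small. Consider the saddle pair on $\RR^2\oplus\RR$, with generic point $((x,w),v)$, given by $F=\iota_{\RR\times\{0\}}$, $G=0$ and $\Phi=(\theta x+tw)v$. We start from a deterministic point with $w=0$ and $x^2+v^2=1$. We drop the index $n$ and mark the next iterate by the superscript $+$. Then $\pp=((x-\theta\tau v,0),v+\sigma(\theta x+tw))$, and \eqref{e:alg} reads
\begin{equation}\label{e:osc}
\begin{cases}
x^+=x-\theta\tau v-\theta\tau\sigma(\theta x+tw)\\
w^+=-t\tau\sigma(\theta x+tw)\\
v^+=v+\theta\sigma x-\theta^2\tau\sigma v.
\end{cases}
\end{equation}
Set $\lambda=(1+\nu t^2)^{-1}$, $\hat x=x-\lambda\nu t\theta w$, and $\rho=\hat x^2+v^2$. Since $1-\lambda\nu t^2=\lambda$,
\begin{equation}\label{e:hatx}
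\hat x^+=\hat x-\theta\tau v-\lambda\theta^2\tau\sigma x+\lambda t\theta(\nu-\tau\sigma)w.
\end{equation}
We claim that, for $\theta$ small enough, every iterate satisfies
\begin{equation}\label{e:cone}
\rho>0\quad\text{and}\quad|w|\leq\mu\theta\sqrt\rho.
\end{equation}
This holds initially. If it holds at some step, then $x=\hat x+O(\theta^2\sqrt\rho)$ and $\rho^+=(1+O(\theta))\rho$. Since $t\mu\leq1/2$,
\[
|w^+|\leq t\mu^2(\theta|x|+t|w|)\leq\big(\tfrac34+O(\theta^2)\big)\mu\theta\sqrt\rho\leq\mu\theta\sqrt{\rho^+},
\]
which proves the claim. In particular, $x^2+v^2\geq\rho/2$ for small $\theta$.

Write $(\hat x,v)=\sqrt\rho\,(\cos\phi,\sin\phi)$, and set $N=\lambda t(\nu-\tau\sigma)w/(\theta\sqrt\rho)$. Then $N=O(1)$ by \eqref{e:cone}, and $\E[N|\FF_n]=0$. From \eqref{e:osc} and \eqref{e:hatx} we obtain, for the determination of $\phi^+$ closest to $\phi$,
\begin{equation}\label{e:polar}
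\begin{cases}
\rho^+/\rho=1-\theta(\tau-\sigma)\sin2\phi+\theta^2Y+O(\theta^3)\\
\phi^+-\phi=\theta(\sigma\cos^2\phi+\tau\sin^2\phi)+O(\theta^2),
\end{cases}
\end{equation}
where $Y=(\sigma^2-2\lambda\tau\sigma)\cos^2\phi+(\tau^2-2\tau\sigma)\sin^2\phi+2N\cos\phi$. Consequently, $\E[\phi^+-\phi|\FF_n]=\theta+O(\theta^2)$ and, for a constant $c$ independent of $\theta$,
\begin{equation}\label{e:deltat}
\E[Y|\FF_n]=\delta_t+c\cos2\phi,\quad\text{where}\quad\delta_t=\nu\Big(\frac\kappa2-1-\frac1{1+\nu t^2}\Big).
\end{equation}

\emph{Step 2: moments.} Let $\rho_n(\theta)$ be the value of $\rho$ at iteration $n$, and set $\varsigma=\E[(\tau-\sigma)^2]$. Fix $a\in\RR$. By \eqref{e:polar} and \eqref{e:deltat},
\[
\E[(\rho^+/\rho)^a|\FF_n]=1+\theta^2\Big(a\delta_t+ac\cos2\phi+\frac{a(a-1)\varsigma}{4}(1-\cos4\phi)\Big)+O(\theta^3).
\]
Hence Proposition~\ref{p:avg}, with $d=1$, $\omega=1$ and $\varepsilon=\theta$, yields
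\begin{equation}\label{e:mom}
\E[\rho_n(\theta)^a]=\exp\big(n\theta^2\Lambda(a)+O(\theta+n\theta^3)\big),\quad\text{where}\quad\Lambda(a)=a\delta_t+\frac{a(a-1)\varsigma}{4}.
\end{equation}
Now fix distinct $\omega,\omega'\in[1,2]$ and run two oscillators, with parameters $\varepsilon\omega$ and $\varepsilon\omega'$ and angles $\phi$ and $\phi'$, on the same stepsizes. The process $R_n=\rho_n(\varepsilon\omega)\rho_n(\varepsilon\omega')$ satisfies the assumptions of Proposition~\ref{p:avg} with $d=2$, the vector $(\omega,\omega')$, $\Lambda=\delta_t(\omega^2+\omega'^2)$, and
\[
Q(\phi,\phi')=c\,\omega^2\cos2\phi+c\,\omega'^2\cos2\phi'+\varsigma\omega\omega'\sin2\phi\sin2\phi'.
\]
Indeed, the frequencies of $Q$ are among $(\pm2,0)$, $(0,\pm2)$ and $(\pm2,\pm2)$, and none of them is orthogonal to $(\omega,\omega')$. Thus
\begin{equation}\label{e:cross}
\E[\rho_n(\varepsilon\omega)\rho_n(\varepsilon\omega')]=\exp\big(n\varepsilon^2\delta_t(\omega^2+\omega'^2)+O(\varepsilon+n\varepsilon^3)\big),
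\end{equation}
with an implied constant depending on $(\omega,\omega')$.

\emph{Step 3: a finite family of oscillators.} Take $t=\min\{\beta/2,1/(2\mu)\}$. Since $\kappa\geq4$ and $t>0$, we have $\delta_t>0$. Let $r\geq1$ be an integer. Choose $T>0$ such that $e^{\delta_tT}\geq2r^3$, then an integer $k>4r^2e^{2\varsigma T}$, and then distinct numbers $\omega_1,\ldots,\omega_k$ in $[1,2]$. Start each oscillator at $((1,0),0)$, and set
\[
n(\varepsilon)=\lfloor T/\varepsilon^2\rfloor,\qquad X_j=e^{-\delta_tT\omega_j^2}\rho_{n(\varepsilon)}(\varepsilon\omega_j),\qquad S=\frac1k\sum_{j=1}^kX_j.
\]
As $\varepsilon\to0$, \eqref{e:mom} and \eqref{e:cross} give
\[
\E[X_j]\to1,\qquad\E[X_iX_j]\to1\quad(i\neq j),\qquad\E[X_j^2]\to e^{\varsigma T\omega_j^2/2}\leq e^{2\varsigma T}.
\]
Therefore $\varlimsup_{\varepsilon\to0}\E[(S-1)^2]\leq e^{2\varsigma T}/k<1/(4r^2)$. By Chebyshev's inequality, we can fix $\varepsilon\leq t/2$, small enough for Step 1, such that $\PP(S<1/2)\leq r^{-2}$. Writing $k_r=k$, $n_r=n(\varepsilon)$ and $\theta_{r,j}=\varepsilon\omega_j$, we conclude that
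\begin{equation}\label{e:block}
\PP\bigg(\frac1{k_r}\sum_{j=1}^{k_r}\rho_{n_r}(\theta_{r,j})<r^3\bigg)\leq\frac1{r^2}.
\end{equation}

\emph{Step 4: the direct sum.} Index $\ell^2$ by the pairs $(r,j)$ with $r\geq1$ and $1\leq j\leq k_r$, and set
\[
L\colon(x,w)\mapsto(\theta_{r,j}x_{r,j}+tw_{r,j})_{r,j}.
\]
Then $\|L\|\leq\sqrt2\,t\leq\beta$, and $\zer(\AAA+\BB)=\{0\}$ because every $\theta_{r,j}$ is positive. Start from $x_{r,j}=1/(r\sqrt{k_r})$, $w=0$ and $v=0$, so that $\|\xx_0\|^2=\sum_rr^{-2}<+\infty$. The iteration splits into the linear recursions \eqref{e:osc}, and hence
\[
\|\xx_{n_r}\|^2\geq\frac1{2r^2k_r}\sum_{j=1}^{k_r}\rho_{n_r}(\theta_{r,j}).
\]
By \eqref{e:block} and the Borel--Cantelli lemma, $\PP$-a.s., $\|\xx_{n_r}\|^2\geq r/2$ for all large $r$.
\end{proof}

Without a saddle function, no fluctuation of the ratio is tolerated.

\begin{theorem}\label{t:3}
Suppose that Assumption~\ref{a:iid} holds with $\kappa>2$, and let $\gamma,\beta\in\RPP$. Set $\HH=\GG=\RR^2$ and $\AAA=0$. Then there exist an invertible skew linear operator $\BB$ with $\|\BB\|\leq\beta$ and a deterministic $\xx_0\in\KKK$ such that the exact iteration \eqref{e:alg} satisfies
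\[
\varliminf_{n\to+\infty}\frac1n\log\|\xx_n\|>0\quad\PP\text{-a.s.}
\]
\end{theorem}

\begin{proof}
Identify $\RR^2$ with $\mathbb C$, and use the coordinates $s=(\xx^1+\xx^2)/\sqrt2$ and $w=(\xx^1-\xx^2)/\sqrt2$ on $\KKK$. Set $t=\min\{\beta,1/(2\mu)\}$, let $\theta\in\left]0,t\right[$ be small, and define
\begin{equation}\label{e:B}
\BB\colon(s,w)\mapsto(-\ii\theta s,\ii tw).
\end{equation}
This operator is skew and invertible, and $\|\BB\|=t$. We drop the index $n$ again, and set $m=(\tau+\sigma)/2$ and $h=(\tau-\sigma)/2$. Then $\UU(s,w)=(ms+hw,hs+mw)$, $\E[m]=1$, $\E[h]=0$, and $\E[h^2]>0$ by \eqref{e:var}. The iteration is $\xx^+=(\Id-\UU\BB+(\UU\BB)^2)\xx$, which gives
\begin{equation}\label{e:sw}
\begin{cases}
s^+=s+\theta(\ii m+th^2)s-th(\ii+tm)w+O(\theta^2|s|+\theta|w|)\\
w^+=w+\theta h(\ii+tm)s-tm(\ii+tm)w+O(\theta^2|s|+\theta|w|).
\end{cases}
\end{equation}
Since $t\alpha\leq tm\leq1/2$, there is a constant $q\in\left]0,1\right[$ such that
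\[
|1-tm(\ii+tm)|^2=1-t^2m^2(1-t^2m^2)\leq q^2.
\]
Hence there is a constant $C>0$ such that, for every $K>0$, the inequality $|w|\leq K\theta|s|$ implies
\[
|w^+|\leq(qK+C+CK\theta)\theta|s|\quad\text{and}\quad|s^+|\geq\big(1-C(1+K)\theta\big)|s|.
\]
Take $K=2C/(1-q)$, so that $qK+C=K-C$. For small $\theta$, the set $\{s\neq0,\ |w|\leq K\theta|s|\}$ is then invariant under the iteration. We start in this set, at $(s,w)=(1,0)$.

Now set
\[
\zeta=s-\frac{t\E[mh]}{\ii+t\E[m^2]}\,w.
\]
Along the iteration, $\zeta=(1+O(\theta))s$ and $\zeta^+/\zeta=1+O(\theta)$. When we compute $\E[\zeta^+-\zeta|\FF_n]$ from \eqref{e:sw}, the leading terms in $w$ cancel, and we find
\[
\E[\zeta^+/\zeta|\FF_n]=1+\theta\Theta+O(\theta^2),\quad\text{where}\quad\Theta=\ii+t\E[h^2]-\frac{t^2\E[mh]^2}{\ii+t\E[m^2]}.
\]
Since $\E[mh]^2\leq\E[m^2]\E[h^2]$,
\[
\re\Theta=t\E[h^2]-\frac{t^3\E[mh]^2\E[m^2]}{1+t^2\E[m^2]^2}\geq\frac{t\E[h^2]}{1+t^2\E[m^2]^2}>0.
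\]
Moreover, $\log|\zeta^+/\zeta|=\re(\zeta^+/\zeta-1)+O(\theta^2)$. Thus, for $\theta$ small enough, the increments of $(\log|\zeta_n|)_{n\in\NN}$ are uniformly bounded, and their conditional expectations are at least $\theta\re\Theta/2$. The strong law of large numbers for bounded martingale differences gives $\varliminf n^{-1}\log|\zeta_n|\geq\theta\re\Theta/2$ $\PP$-a.s. Since $|\zeta_n|\leq2\|\xx_n\|$, the proof is complete.
\end{proof}

Under Assumption~\ref{a:iid}, call the law of $(\tau,\sigma)$ \emph{admissible for saddle pairs} if there exists $\chi>0$, depending only on this law, such that \eqref{e:alg} converges weakly $\PP$-a.s.\ to a zero of $\AAA+\BB$ for every $\beta$-saddle pair, every $\gamma\in\left]0,\chi/\beta\right]$, every $\xx_0$, and all errors satisfying \eqref{e:err}. Admissibility for monotone pairs is defined in the same way.

\begin{corollary}\label{c:main}
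Suppose that Assumption~\ref{a:iid} holds. Then the law of $(\tau,\sigma)$ is
\begin{enumerate}
\item admissible for saddle pairs if and only if $\kappa<4$;
\item admissible for monotone pairs if and only if $\kappa=2$, that is, $\tau=\sigma$ $\PP$-a.s.
\end{enumerate}
\end{corollary}

\begin{proof}
Weakly convergent sequences are bounded. Hence (i) follows from Theorems~\ref{t:1} and~\ref{t:2}, and the necessity in (ii) follows from Theorem~\ref{t:3}. If $\kappa=2$ and $\gamma\beta\mu<1$, then almost every path of \eqref{e:alg} is a forward-backward-forward iteration with scalar stepsizes in $[\gamma\alpha,\gamma\mu]\subset\left]0,1/\beta\right[$ and absolutely summable errors. Such an iteration converges weakly to a zero of $\AAA+\BB$ \cite[Theorem~2.5]{BAC}.
\end{proof}

\begin{example}
If $\tau$ and $\sigma$ are independent, then $\kappa<4$ means that $\operatorname{Var}\tau+\operatorname{Var}\sigma<2$. This holds for uniform laws on $[\alpha,2-\alpha]$, for every $\alpha\in\left]0,1\right[$, so the range of $\tau/\sigma$ can be arbitrarily wide. If instead a fair coin decides which of two fixed stepsizes, of ratio $r\geq1$, is the primal one, then $\kappa=r+1/r$. This law is admissible for saddle pairs exactly when $r<2+\sqrt3$.
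\end{example}

The superposition in the proof of Theorem~\ref{t:2} matters: for finitely many unconstrained oscillators, the threshold is $6$.

\begin{example}\label{ex:six}
Suppose that Assumption~\ref{a:iid} holds and that $\kappa\neq6$. Then there exists $\theta_0>0$, depending only on the law, with the following property. Let $\HH$ and $\GG$ be finite-dimensional, let $F=0$, $G=0$ and $\Phi\colon\xx\mapsto\scal{L\xx^1}{\xx^2}$, where $L$ is linear and $\gamma\|L\|\leq\theta_0$. Run the exact iteration from a deterministic $\xx_0\notin\zer\BB$. If $\kappa<6$, then $(\xx_n)_{n\in\NN}$ converges $\PP$-a.s.\ to a zero of $\BB$. If $\kappa>6$, then $\|\xx_n\|\to+\infty$ $\PP$-a.s.
\end{example}

\begin{proof}
A singular value decomposition of $L$ splits the iteration into a constant component in $\zer\BB$ and finitely many recursions \eqref{e:osc} with $t=0$ and $0<\theta\leq\theta_0$. For $t=0$, \eqref{e:var} and \eqref{e:mom} give $\Lambda(a)=a\nu\big(\kappa-6+a(\kappa-2)\big)/4$. Choose $a\neq0$ close to $0$ and of the sign of $6-\kappa$, so that $\Lambda(a)<0$. For $\theta_0$ small enough, \eqref{e:mom} yields $\sum_n\E[\rho_n(\theta)^a]<+\infty$. Hence $\rho_n(\theta)^a\to0$ $\PP$-a.s., which proves both claims.
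\end{proof}

\begin{remark}
We compare these results with earlier work.
\begin{enumerate}
\item If $\kappa>2$, then $(\tau_n/\sigma_n)_{n\in\NN}$ diverges $\PP$-a.s. Hence no scalar rescaling of $(\UU_n)_{n\in\NN}$ satisfies \eqref{e:classical}, and the results of \cite{Vu13,Vu16} cannot be applied path by path. For $\eta=0$, condition (b) of Theorem~\ref{t:1} is Tseng's condition $\gamma\beta<1$. The conditional moment assumptions on the errors in \cite[Theorem~3.1]{Vu16} imply \eqref{e:err}, by Jensen's inequality and a stopping argument.
\item In the random block-coordinate methods of \cite{CP15,PR}, random weights multiply an $\FF_n$-measurable direction, up to errors. In \eqref{e:defs} the direction $\uu_n$ depends on $\UU_n$, so the step is biased. Methods with a final projection step in a fixed metric \cite{BuiC,Gis,CM} allow far more freedom in the stepsizes, and \cite{CM} allows random scalar relaxations. They move along $\uu_n$ rather than along $\UU_n\uu_n$, so they do not cover \eqref{e:alg}.
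\item For $\AAA=0$, the exact iteration is a same-sample stochastic extragradient method whose sampled operators $\UU_n\BB$ are in general not monotone. Same-sample methods with monotone samples are analyzed in \cite{Mish,Li}, and examples of almost sure divergence with vanishing stepsizes are given in \cite{YL}.
\item Inequality \eqref{e:res} is a blockwise, perturbed form of the decrease of the residual in the proximal point algorithm \cite{BL}. Up to the factor $\theta^2$, the function $\Lambda$ in \eqref{e:mom} is the leading term of a moment Lyapunov exponent, and the gap between moment stability and almost sure stability is classical \cite{Arn}. Random oscillator asymptotics are applied to primal-dual iterations with non-stationary problem data in \cite{Bae}.
\end{enumerate}
\end{remark}

\section{Composite minimization problems and monotone inclusions}\label{s:4}

We apply Theorem~\ref{t:1} to the model of \cite[Section~4]{CP12} and \cite[Example~4.3]{Vu16}. The symbol $\infconv$ denotes the infimal convolution of functions, and also the parallel sum $A\infconv B=(A^{-1}+B^{-1})^{-1}$ of operators.

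\begin{problem}\label{pb}
Let $z\in\HH$, let $f\in\Gamma_0(\HH)$, and let $h\colon\HH\to\RR$ be convex with a $\beta_0$-Lipschitzian gradient. For every $i\in\{1,\ldots,m\}$, let $\GG_i$ be a real separable Hilbert space, let $r_i\in\GG_i$, let $L_i\colon\HH\to\GG_i$ be nonzero, linear and bounded, and let $g_i,\ell_i\in\Gamma_0(\GG_i)$ be such that $\ell_i^*$ has a $\beta_i$-Lipschitzian gradient on $\GG_i$. Suppose that
\begin{equation}\label{e:ran}
z\in\ran\Big(\partial f+\sum_{i=1}^mL_i^*(\partial g_i\infconv\partial\ell_i)(L_i\cdot-r_i)+\nabla h\Big).
\end{equation}
Let $\mathcal P$ and $\mathcal D$ be the solution sets of the primal and dual problems
\begin{gather*}
\underset{x\in\HH}{\text{minimize}}\quad f(x)-\scal{x}{z}+\sum_{i=1}^m(g_i\infconv\ell_i)(L_ix-r_i)+h(x),\\
\underset{v_1\in\GG_1,\ldots,v_m\in\GG_m}{\text{minimize}}\quad(f^*\infconv h^*)\Big(z-\sum_{i=1}^mL_i^*v_i\Big)+\sum_{i=1}^m\big(g_i^*(v_i)+\ell_i^*(v_i)+\scal{v_i}{r_i}\big).
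\end{gather*}
\end{problem}

For brevity we display the exact iteration. Errors satisfying \eqref{e:err} can be added as in \eqref{e:alg}.

\begin{corollary}\label{c:min}
In Problem~\ref{pb}, set $\beta=\max\{\beta_0,\ldots,\beta_m\}+(\sum_{i=1}^m\|L_i\|^2)^{1/2}$. Let $\gamma$ and $(\tau_n,\sigma_n)_{n\in\NN}$ satisfy {\rm(a)} or {\rm(b)} of Theorem~\ref{t:1}, let $(x_0,v_{1,0},\ldots,v_{m,0})$ be $\FF_0$-measurable and, for every $n\in\NN$, set
\begin{equation}\label{e:pd}
\left\lfloor
\begin{array}{l}
p_{1,n}=\prox_{\gamma\tau_nf}\big(x_n-\gamma\tau_n(\nabla h(x_n)+\sum_{i=1}^mL_i^*v_{i,n}-z)\big)\\
\text{\rm for}\ i=1,\ldots,m\\
\left\lfloor
\begin{array}{l}
p_{2,i,n}=\prox_{\gamma\sigma_ng_i^*}\big(v_{i,n}+\gamma\sigma_n(L_ix_n-\nabla\ell_i^*(v_{i,n})-r_i)\big)\\
v_{i,n+1}=p_{2,i,n}+\gamma\sigma_n\big(L_i(p_{1,n}-x_n)-\nabla\ell_i^*(p_{2,i,n})+\nabla\ell_i^*(v_{i,n})\big)
\end{array}
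\right.\\[3mm]
x_{n+1}=p_{1,n}-\gamma\tau_n\big(\nabla h(p_{1,n})-\nabla h(x_n)+\sum_{i=1}^mL_i^*(p_{2,i,n}-v_{i,n})\big).
\end{array}
\right.
\end{equation}
Then the following hold $\PP$-a.s.
\begin{enumerate}
\item $\sum_{n\in\NN}\big(\|x_n-p_{1,n}\|^2+\sum_{i=1}^m\|v_{i,n}-p_{2,i,n}\|^2\big)<+\infty$.
\item $(x_n)_{n\in\NN}$ converges weakly to a $\mathcal P$-valued random vector, and $(v_{1,n},\ldots,v_{m,n})_{n\in\NN}$ converges weakly to a $\mathcal D$-valued random vector.
\end{enumerate}
\end{corollary}

\begin{proof}
Set $\GG=\GG_1\oplus\cdots\oplus\GG_m$, $F=f-\scal{\cdot}{z}$, and
\[
G\colon v\mapsto\sum_{i=1}^m\big(g_i^*(v_i)+\scal{v_i}{r_i}\big),\qquad\Phi\colon(x,v)\mapsto h(x)+\sum_{i=1}^m\big(\scal{L_ix}{v_i}-\ell_i^*(v_i)\big).
\]
The function $\Phi$ is convex-concave, and the associated operators $\AAA$ and $\BB$ are those used in the proofs of \cite[Theorems~3.1 and~4.2]{CP12}. It is shown there that $\BB$ is $\beta$-Lipschitzian, that \eqref{e:ran} implies $\zer(\AAA+\BB)\neq\varnothing$, and that $\zer(\AAA+\BB)\subset\mathcal P\times\mathcal D$. Thus $(\AAA,\BB)$ is a $\beta$-saddle pair. Since \eqref{e:pd} is the exact iteration \eqref{e:alg} for this pair, Theorem~\ref{t:1} applies.
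\end{proof}

\begin{remark}
We close with the scope of these results.
\begin{enumerate}
\item The condition $\kappa<4$ cannot be relaxed in Corollary~\ref{c:min}. Indeed, the example of Theorem~\ref{t:2} is Problem~\ref{pb} with $m=1$, $f=\iota_{\ell^2\times\{0\}}$, $h=0$, $g_1=\ell_1=\iota_{\{0\}}$, $z=0$ and $r_1=0$.
\item When $\kappa>2$, Corollary~\ref{c:min} has no counterpart for the inclusion
\[
z\in Ax+\sum_{i=1}^mL_i^*(B_i\infconv D_i)(L_ix-r_i)+Cx
\]
of \cite[Problem~4.1]{Vu16}. To see this, take $m=1$, $\HH=\GG_1=\mathbb C$, $z=r_1=0$, $A=B_1^{-1}=0$, $C=D_1^{-1}=\ii(t-\theta)/2$ and $L_1=\ii(t+\theta)/2$. The primal-dual operator $(x,v)\mapsto(Cx+L_1^*v,D_1^{-1}v-L_1x)$ is then \eqref{e:B}, so the iterates diverge by Theorem~\ref{t:3}.
\item The bound on $\gamma\beta$ in Theorem~\ref{t:1}(a) must tend to $0$ as $\kappa\uparrow4$, since the proof of Theorem~\ref{t:2} only needs $\delta_t>0$, that is, $4-\kappa<2\nu t^2/(1+\nu t^2)$. We have not determined the largest admissible value of $\gamma\beta$ for a given law. We also leave open the case of separate random stepsizes for the dual blocks, and that of general finite-dimensional saddle pairs with $4\leq\kappa\leq6$.
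\end{enumerate}
\end{remark}

\end{document}
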